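# Preferences Over Runtime Distributions Without the Independence Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Graham, Leyton-Brown and Roughgarden showed that six axioms lead us to rank algorithms by the expected utility of their runtimes. The expectation comes from their Independence axiom, which also excludes familiar scores, such as penalized average runtime under an uncertain captime. We show that this axiom can be replaced by two of its consequences, both of which concern captimes: behaviour after the captime is irrelevant, and a ranking that holds in each of several captime scenarios still holds when we do not know which scenario we face. With the other five axioms, these force expected utility on all algorithms whose runtimes are positive. One further indifference covers instantaneous runs and gives a necessary and sufficient condition. The resulting class of preferences is strictly larger than the original one, because the stakes may vary with the captime. We also determine how far the utility function is unique, and show that weakening the first new axiom leads to weighted utility.

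## 1 Introduction

Suppose that we must commit to a solver today and will learn only later how long it may run. We may know exactly how we would rank the candidates for each possible deadline. What should we do while the deadline is uncertain? The existing theory gives an answer, but not always the one we want.

**Example 1.1 (Motivation).** Our captime $\kappa$ is equally likely to be one hour or three. We use the PAR2 score, which charges a completed run its runtime and a capped run $2\kappa$. Algorithm $A$ always needs two hours. Algorithm $B$ answers at once with probability $0.4$ and otherwise never answers. The expected charges are $2$ and $2.4$, so we choose $A$.

The main theorem of Graham et al. (2023a) does not permit this choice. It rescales our utility to $[0,1]$ separately for each captime and then averages. Starting from the PAR2 rankings at the two sure captimes, it scores $A$ at $1/3$ and $B$ at $0.4$. The cause is the Independence axiom. That axiom also comes close to assuming the conclusion, since it states that an algorithm is worth the average of what its individual runs are worth.

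The theorem underlies a line of work on utilitarian algorithm configuration (Graham et al., 2023b; Graham & Leyton-Brown, 2024; Graham et al., 2026), which takes the representation as given. It is therefore worth asking whether we need Independence in order to believe it. General expected utility theorems for lotteries with infinite support (see Spinu & Wakker, 2013) retain an independence axiom. Simply deleting it leaves a version of the much larger class of *betweenness* preferences (Dekel, 1986), which includes the weighted utility of Chew (1983).

Our approach is to compare preferences across captime distributions. The closest precedent is due to Gilboa & Schmeidler (2003), who study preferences indexed by beliefs. Our Consistency axiom is their combination condition, stated for arbitrary mixtures. They also require that any four options can be ranked in any order, which fails for runtimes. O'Callaghan (2019) and Perea (2025) replace this requirement by other conditions on triples and quadruples of options. These theorems give scores that are linear in the belief, which here is the captime distribution. They do not give linearity in the runtime distribution (see Example 4.1).

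A second precedent is preference aggregation. Harsanyi (1955) and Hamze Bajgiran & Owhadi (2021) derive weighted sums from preferences that are already assumed linear, and Billot et al. (2005) prove a related result for beliefs. It is also known that unanimity conditions can push nonlinear preferences toward expected utility (Blackorby et al., 2004; Gajdos et al., 2008; Zuber, 2016). Those results concern state-contingent acts and individuals with diverse interests. Our outcomes lie on a line, and every captime orders them in the same direction.

In Section 2 we state our axioms and our main theorem, which derives linearity in both distributions and needs no diversity or smoothness assumption. In Section 3 we describe the scoring functions that it newly admits, and what happens under a weaker treatment of capped runs. In Section 4 we show that none of the new axioms can be dropped. Appendix A contains the proofs.

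## 2 Preferences Across Captime Distributions

We identify an algorithm with its runtime distribution. Let $\mathcal A$ be the set of Borel probability distributions on $[0,\infty]$, and let $\mathcal A_+$ contain those with no atom at $0$. Every physical algorithm belongs to $\mathcal A_+$. We write $\delta_t$ for the point mass at $t$, and
$$G_r=r\delta_0+(1-r)\delta_\infty$$
for the gamble between answering at once and never answering.

Captimes lie in $\mathcal C=(0,\bar\kappa)$, where $0<\bar\kappa\le\infty$ is fixed. For each Borel distribution $K$ on $\mathcal C$ we have a preference relation $\succeq_K$ on $\mathcal A$, with strict part $\succ_K$ and indifference $\simeq_K$. A subscript $\kappa$ abbreviates $\delta_\kappa$. So that expectations make sense, we assume throughout that the set of $(t,r,\kappa,\kappa')$ with $\delta_t\succeq_{(\delta_\kappa+\delta_{\kappa'})/2}G_r$ is Borel.

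The first five axioms are those of Graham et al. (2023a).

**Axiom 2.1 (Transitivity).** Each relation $\succeq_K$ is transitive.

**Axiom 2.2 (Monotonicity).** Let $A\succeq_K B$ and $1\ge p>q\ge0$. Then $pA+(1-p)B\succeq_K qA+(1-q)B$, strictly if $A\succ_K B$.

**Axiom 2.3 (Continuity).** Whenever $A\succeq_K B\succeq_K C$, some mixture of $A$ and $C$ is indifferent to $B$ under $K$.

**Axiom 2.4 (Eagerness).** Every $A$ supported on $[t,t']$ satisfies $\delta_t\succeq_K A\succeq_K\delta_{t'}$.

**Axiom 2.5 (Relevance).** If $t<\kappa\le t'$, then $\delta_t\succ_\kappa\delta_{t'}$.

The printed form of Monotonicity demands strictness even when $A=B$, which is impossible, so we have stated the intended form. The original proof treats $\delta_0$ as strictly better than $\delta_\infty$ under every $K$. It also uses, through its definition of utility, the condition that all timeouts are alike:
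$$\delta_t\simeq_\kappa\delta_\infty\qquad\text{for }t\ge\kappa. \tag{T}$$
We count both among the original hypotheses. Now define $p(t,\kappa)$ by $\delta_t\simeq_\kappa G_{p(t,\kappa)}$. The sixth original axiom, *Independence*, in the restricted form that its proof requires, says that
$$A\simeq_K G_r\quad\text{with}\quad r=\mathbb E_{t\sim A,\kappa\sim K}[p(t,\kappa)],\qquad\text{for all }A\text{ and }K. \tag{I}$$

We do not assume (I). Our first replacement says that we do not care about differences we could never observe. It implies (T).

**Axiom 2.6 (Capping).** If $A$ and $B$ agree on all Borel subsets of $[0,\kappa)$, then $A\simeq_\kappa B$.

For the second, suppose that a scenario $s$ is drawn from a distribution $\mu$, and that the captime is then drawn from $K_s$, which depends measurably on $s$. If we would choose $A$ in every scenario, we should not need to wait and see which one occurs.

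**Axiom 2.7 (Consistency).** Let $K=\int K_s\,d\mu(s)$. If $A\succeq_{K_s}B$ for every $s$, then $A\succeq_K B$. If in addition $A\succ_{K_s}B$ on a set of positive $\mu$-probability, then $A\succ_K B$.

Neither axiom mentions mixtures of algorithms, yet they will be enough on $\mathcal A_+$. No captime can interrupt a run of length zero, so the fictitious algorithm $\delta_0$ needs separate attention. A single instance of (I) suffices.

**Axiom 2.8 (Calibration).** There exist $0<t<\kappa$ and $r$ such that $\delta_t\simeq_\kappa G_r$ and $\frac12\delta_t+\frac12\delta_\infty\simeq_\kappa G_{r/2}$.

**Definition 2.9.** A function $u:[0,\infty]\times\mathcal C\to\mathbb R$ is *admissible* if it is bounded, Borel, nonincreasing in $t$, positive for $t<\kappa$, and zero for $t\ge\kappa$. A bounded Borel function $u$ *represents our preferences on* $\mathcal D\subseteq\mathcal A$ if, for all $A,B\in\mathcal D$ and all $K$,
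$$A\succeq_K B\iff \mathbb E_{t\sim A,\kappa\sim K}[u(t,\kappa)]\ge\mathbb E_{t\sim B,\kappa\sim K}[u(t,\kappa)].$$

**Theorem 2.10.**

*(a) If Axioms 2.1–2.7 hold, then an admissible function represents our preferences on $\mathcal A_+$.*

*(b) Axioms 2.1–2.8 hold if and only if an admissible function represents our preferences on all of $\mathcal A$.*

*(c) Let $u$ be as in (a) or (b). A bounded Borel $u'$ represents our preferences on the same domain if and only if $u'(t,\kappa)=c\,u(t,\kappa)+b(\kappa)$ for a constant $c>0$ and a function $b$. In case (a), this identity is required only for $t>0$.*

*(d) In case (b), Independence holds if and only if $u(0,\kappa)$ does not depend on $\kappa$.*

This theorem contains the original representation. Under the original hypotheses, $p$ is admissible and represents our preferences, so all our axioms hold by (b). By (d), the original preferences are exactly the ones for which $u(0,\cdot)$ is constant. Part (c) corrects the original uniqueness statement, which allows only a constant in place of $b(\kappa)$.

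The proof is in Appendix A, and its idea is geometric. For each $K$, every intermediate indifference class is the zero set of a linear function. As the class varies, these functions trace out a curve. Consistency forces any two such curves to be locally coplanar in projective space. Short captimes supply enough curves that they cannot all share a plane. It follows that each curve is a line, and that all the lines pass through one point $D$. Our score is then a ratio of linear functions with denominator $D$, and Capping makes this denominator constant on $\mathcal A_+$.

## 3 Scoring Functions in Practice

### 3.1 The Case of Captime-Dependent Stakes

In Theorem 2.10(b) we can write $u(t,\kappa)=w(\kappa)p(t,\kappa)$ with $w(\kappa)=u(0,\kappa)$. The function $p$ describes our preferences at each sure captime, as before. The new factor $w$ says how much is at stake there. In the next two examples we take $\bar\kappa<\infty$.

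**Example 3.1 (Uncertain captime, penalized runtime).** The PAR$c$ score, for $c\ge1$, charges $t$ if $t<\kappa$ and $c\kappa$ otherwise. Negating the charge and adding $c\kappa$ gives the admissible function $u(t,\kappa)=(c\kappa-t)\mathbf 1[t<\kappa]$. So expected PAR$c$ satisfies all our axioms. Since $w(\kappa)=c\kappa$, it violates Independence.

**Example 3.2 (Uncertain captime, paying for compute).** We earn $v>0$ for an answer and pay $\alpha>0$ per second until the run ends. Graham et al. (2023a) treat this case for a known captime. Adding $\alpha\kappa$ to our profit gives $u(t,\kappa)=(v+\alpha(\kappa-t))\mathbf 1[t<\kappa]$. Maximizing expected profit under an uncertain captime thus satisfies our axioms but violates Independence.

### 3.2 The Case of Weighted Runs

Suppose that we accept (T) but not Capping. We might, for instance, dislike a risk of very long runs even though we would never see them finish. The remaining axioms still leave very little freedom.

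**Theorem 3.3.** *Suppose that Axioms 2.1–2.5, condition (T) and Consistency hold. Then there are functions $\rho:(0,\infty]\to(0,\infty)$ and $u$ such that, under every finitely supported $K$, the finitely supported members of $\mathcal A_+$ are ranked by*
$$\frac{\mathbb E_{t\sim A,\kappa\sim K}[\rho(t)\,u(t,\kappa)]}{\mathbb E_{t\sim A}[\rho(t)]}. \tag{W}$$
*Here $u$ is nonincreasing in $t$, positive for $t<\kappa$ and zero otherwise.*

*Conversely, let $u$ be admissible and let $\rho$ be a Borel function on $[0,\infty]$ lying between two positive constants. Then (W) defines preferences on all of $\mathcal A$ that satisfy these hypotheses.*

This is the weighted utility of Chew (1983), with one weighting function shared by all captime distributions.

## 4 The Effect of Dropping an Axiom

Each example below satisfies all of Axioms 2.1–2.8 except the one named. We take $\bar\kappa=\infty$, $u(t,\kappa)=\mathbf 1[t<\kappa]$ and $K_0=\frac12\delta_2+\frac12\delta_4$. In the first three examples, no expected utility represents $\succeq_{K_0}$, even on $\mathcal A_+$.

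**Example 4.1 (Monotonicity).** Score $A$ by $\mathbb E_{\kappa\sim K}[A([0,\kappa))^2]$. This is linear in $K$ and respects stochastic dominance. Under $K_0$, both $\delta_3$ and $2^{-1/2}\delta_1+(1-2^{-1/2})\delta_\infty$ score $1/2$. Their even mixture scores less, by strict convexity of the square.

**Example 4.2 (Capping).** Use (W) with $\rho=2$ on $[0,1]$ and $\rho=1$ elsewhere. Under $K_0$, both $\delta_3$ and $\frac13\delta_1+\frac23\delta_\infty$ score $1/2$. After each is mixed evenly with $\delta_\infty$, they score $1/4$ and $2/7$.

**Example 4.3 (Consistency).** Use (W) with the $K$-dependent weights $\rho(t)=1+\Pr_{\kappa\sim K}(\kappa>t)$. The same two algorithms tie under $K_0$, and their even mixtures with $\delta_\infty$ score $3/10$ and $2/7$.

**Example 4.4 (Calibration).** Use (W) with $\rho(0)=2$ and $\rho=1$ elsewhere. For $0<t<\kappa$, the only gamble indifferent to $\delta_t$ is $G_1$. However, $\frac12\delta_t+\frac12\delta_\infty$ scores $1/2$ while $G_{1/2}$ scores $2/3$. So part (a) of Theorem 2.10 cannot be extended to $\mathcal A$.

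## 5 Conclusion

We have shown that expected utility over runtimes can be derived from the way we treat captimes, without assuming Independence. The resulting characterization is exact. It covers penalized runtime and expected profit under uncertain deadlines, and it identifies the original theory as the case of constant stakes. We have considered only algorithms whose answers are equally good. Whether the same argument extends to varying solution quality is a question we leave open.

## References

Billot, A., Gilboa, I., Samet, D., and Schmeidler, D. Probabilities as similarity-weighted frequencies. *Econometrica*, 2005.

Blackorby, C., Donaldson, D., and Mongin, P. Social aggregation without the expected utility hypothesis. Working paper, 2004.

Blaschke, W. and Bol, G. *Geometrie der Gewebe*. Springer, 1938.

Chew, S. H. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica*, 1983.

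Dekel, E. An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom. *Journal of Economic Theory*, 1986.

Gajdos, T., Tallon, J.-M., and Vergnaud, J.-C. Representation and aggregation of preferences under uncertainty. *Journal of Economic Theory*, 2008.

Gilboa, I. and Schmeidler, D. A derivation of expected utility maximization in the context of a game. *Games and Economic Behavior*, 2003.

Graham, D. R. and Leyton-Brown, K. Utilitarian algorithm configuration for infinite parameter spaces. arXiv:2405.18246, 2024.

Graham, D. R., Leyton-Brown, K., and Roughgarden, T. Formalizing preferences over runtime distributions. *ICML*, 2023a. arXiv:2205.13028.

Graham, D. R., Leyton-Brown, K., and Roughgarden, T. Utilitarian algorithm configuration. *NeurIPS*, 2023b.

Graham, D. R., Rojas Velez, E., and Leyton-Brown, K. Practical, utilitarian algorithm configuration. *AAAI*, 2026.

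Hamze Bajgiran, H. and Owhadi, H. Aggregation of models, choices, beliefs, and preferences. arXiv:2111.11630, 2021.

Harsanyi, J. C. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy*, 1955.

O'Callaghan, P. H. Second-order inductive inference: An axiomatic approach. arXiv:1904.02934, 2019.

Perea, A. Expected utility as an expression of linear preference intensity. *Theory and Decision*, 2025.

Spinu, V. and Wakker, P. P. Expected utility without continuity: A comment on Delbaen et al. (2011). *Journal of Mathematical Economics*, 2013.

von Neumann, J. and Morgenstern, O. *Theory of Games and Economic Behavior*. Princeton, 2nd edition, 1947.

Zuber, S. Harsanyi's theorem without the sure-thing principle. *Journal of Mathematical Economics*, 2016.

## A Proofs of Theorems

Both theorems follow from the next seven lemmas. In these we assume only Axioms 2.1–2.5, condition (T) and Consistency, except where Capping is mentioned.

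### A.1 Indifference Classes

Relevance and Consistency give $\delta_0\succ_K\delta_\infty$ for every $K$. By Eagerness, Continuity and Monotonicity, each $A$ is indifferent to exactly one $G_r$. We call this $r$ the *level* $V_K(A)$. By Transitivity, $A\succeq_K B$ if and only if $V_K(A)\ge V_K(B)$. In particular, each relation is complete. By Relevance and (T), $V_\kappa(\delta_t)>0$ if and only if $t<\kappa$.

Let $\mathcal M$ be the cone of finite nonnegative Borel measures on $[0,\infty]$. The level of a nonzero measure is the level of its normalization. We will often use the following fact.

**(B)** For nonzero $x,y\in\mathcal M$, the function $a\mapsto V_K(x+ay)$ on $[0,\infty)$ is constant if $V_K(x)=V_K(y)$. Otherwise it is continuous and strictly monotone, with limit $V_K(y)$.

Indeed, Monotonicity gives constancy or strict monotonicity. Continuity, applied to the gambles $G_r$, shows that no intermediate level is skipped.

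A real function on $\mathcal M$ is *linear* if it is additive and commutes with multiplication by nonnegative scalars. Such functions form a vector space, and a *plane* means a two-dimensional subspace of it. Limits of functions are pointwise. Linear independence is witnessed by a nonzero determinant of function values. Hence limits of dependent tuples are dependent, and finite-dimensional subspaces are closed.

The first lemma is a version of the local utility construction of Dekel (1986).

**Lemma A.1.** *For each $K$ and $p\in(0,1)$ there is a linear function $\ell_{K,p}$ with $\ell_{K,p}(\delta_0)=1-p$ and $\ell_{K,p}(\delta_\infty)=-p$, such that $\ell_{K,p}(x)$ has the sign of $V_K(x)-p$ for all $x\ne0$. It is continuous in $p$. Under Capping, $\ell_{\kappa,p}(A)=\ell_{\kappa,p}(B)$ whenever $A,B\in\mathcal A$ agree on $[0,\kappa)$.*

*Proof.* Let $Z$ consist of $0$ and the measures of level $p$. By (B), $Z$ is a convex cone, and for each $x$ there are $a,b\ge0$ with $x+a\delta_\infty+b\delta_0\in Z$. Set
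$$\ell_{K,p}(x)=ap-b(1-p).$$
Adding a multiple of $G_p$ keeps us in $Z$ and does not change this value. So, given two choices of $(a,b)$, we may assume that their $b$'s agree. Their $a$'s then agree too, because adding a positive multiple of $\delta_\infty$ takes any element of $Z$ out of $Z$. Thus $\ell_{K,p}$ is well defined, and it is linear because $Z$ is a convex cone. Its values at $\delta_0$ and $\delta_\infty$ follow from $G_p\in Z$.

If $p\le V_K(x)$, we can take $b=0$. Then $a$, as a function of $p$, is the inverse of the continuous, strictly decreasing map $a\mapsto V_K(x+a\delta_\infty)$. If $p\ge V_K(x)$, we take $a=0$ and argue symmetrically. This gives the sign and the continuity. Under Capping, the same pairs $(a,b)$ work for $A$ and $B$. ∎

For $p\ne q$, the functions $\ell_{K,p}$ and $\ell_{K,q}$ have no common zero other than $0$. Their restrictions to $\{\delta_0,\delta_\infty\}$ are linearly independent.

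### A.2 Crossing Classes

We say that $(K_1,p_1),\dots,(K_n,p_n)$ *cross* if the functions $\ell_i=\ell_{K_i,p_i}$ satisfy the following equivalent conditions.

1. All $2^n$ strict sign patterns of $(\ell_1(x),\dots,\ell_n(x))$ occur on $\mathcal M$.
2. No combination $\sum_i a_i\ell_i$ with $a\ne0$ is nonnegative on $\mathcal M$.
3. The map $(\ell_1,\dots,\ell_n)$ sends $\mathcal M$ onto $\mathbb R^n$.

Condition 1 implies 2 by choosing signs opposite to those of $a$. Condition 2 implies 3 because a proper convex cone in $\mathbb R^n$ lies in a closed half-space through the origin. Clearly 3 implies 1.

By condition 1, crossing persists under small changes in the $p_i$. By condition 3, the $\ell_i$ are independent and vanish together at some nonzero measure: add two measures with opposite nonzero images.

The next lemma applies the argument of Harsanyi (1955) to a single pair of indifference classes.

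**Lemma A.2.** *Let $(K,p)$ and $(L,q)$ cross, and let $M=\lambda K+(1-\lambda)L$ with $0<\lambda<1$. All $x$ with $V_K(x)=p$ and $V_L(x)=q$ have the same level $r\in(0,1)$ under $M$, and*
$$\ell_{M,r}=\alpha\ell_{K,p}+\beta\ell_{L,q}\qquad\text{for some }\alpha,\beta>0.$$

*Proof.* By Consistency, any two such measures have the same level $r$ under $M$. Comparison with $G_p$ and $G_q$ puts $r$ between $p$ and $q$.

Let $\Psi=(\ell_{K,p},\ell_{L,q})$. Then $\ell_{M,r}$ vanishes wherever $\Psi$ does. If $\Psi(x)=\Psi(y)$, choose $z$ with $\Psi(z)=-\Psi(x)$. Then $\ell_{M,r}(x)=-\ell_{M,r}(z)=\ell_{M,r}(y)$. So $\ell_{M,r}=g\circ\Psi$ for a function $g$ on $\mathbb R^2$ that is additive and positively homogeneous, and hence linear. The strict part of Consistency gives $g(1,0)>0$ and $g(0,1)>0$. ∎

We now come to the main step. It is an analogue, for curves that are only continuous, of the classical trisecant lemma of projective geometry. The staircase in its proof is a standard device from web geometry (Blaschke & Bol, 1938).

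**Lemma A.3.** *If $(K,p^*)$ and $(L,q^*)$ cross, then one subspace of dimension at most three contains $\ell_{K,p}$ and $\ell_{L,q}$ for all $p$ near $p^*$ and all $q$ near $q^*$.*

*Proof.* Let $M=\frac12K+\frac12L$. On an open rectangle around $(p^*,q^*)$ where crossing persists, let $F(p,q)$ be the level $r$ from Lemma A.2. By Consistency, $F$ is strictly increasing in each variable.

Take measures with levels $(p,q)$ and $(p',q)$ under $(K,L)$. Along the segment joining them, (B) shows that $V_L$ stays at $q$, that $V_K$ runs from $p$ to $p'$, and that $V_M$ takes every value between $F(p,q)$ and $F(p',q)$. So $F$ has no jumps in its first variable, and likewise none in its second. Being monotone and separately continuous, $F$ is continuous.

Put $r^*=F(p^*,q^*)$. Choose a small interval $I=[p_-,p_+]$ with $p^*$ in its interior. For $p\in I$ and $r$ close to $r^*$, the equation $F(p,q)=r$ has a unique solution $q=\varphi_r(p)$. This solution is jointly continuous, strictly decreasing in $p$, and strictly increasing in $r$. Write $\varphi=\varphi_{r^*}$. Then $\varphi(I)$ is a neighbourhood of $q^*$.

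Fix $r>r^*$ close to $r^*$, and let $\varepsilon=\max_I(\varphi_r-\varphi)$. Starting from $p_0=p_-$, define
$$q_j=\varphi(p_j),\qquad \varphi_r(p_{j+1})=q_j,$$
and stop when $q_j<\varphi_r(p_+)$. Until then, $p_{j+1}$ exists in $(p_j,p_+]$ because $\varphi_r(p_j)>q_j$. The process does stop, since a limit $p$ of the $p_j$ would satisfy $\varphi_r(p)=\varphi(p)$. Consecutive $q_j$ differ by at most $\varepsilon$, and the last is within $\varepsilon$ of $\varphi(p_+)$. So the $q_j$ are $\varepsilon$-dense in $\varphi(I)$.

We have $F(p_j,q_j)=r^*$ and $F(p_{j+1},q_j)=r$. By Lemma A.2 and induction, every $\ell_{K,p_j}$ and every $\ell_{L,q_j}$ lies in
$$\operatorname{span}\{\ell_{K,p_-},\ \ell_{M,r^*},\ \ell_{M,r}\}.$$
As $r\downarrow r^*$ we have $\varepsilon\to0$. The $q_j$ then become dense in $\varphi(I)$, and the $p_j=\varphi^{-1}(q_j)$ become dense in $I$. By Lemma A.1, any four functions from $\{\ell_{K,p}:p\in I\}\cup\{\ell_{L,q}:q\in\varphi(I)\}$ are a limit of dependent quadruples. They are therefore dependent. ∎

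**Lemma A.4.** *If $(K_i,p_i)$, $i=1,2,3$, cross, then there are planes $P_i$ containing $\ell_{K_i,p}$ for all $p$ near $p_i$. Their three pairwise intersections are the same one-dimensional subspace, and $P_1+P_2+P_3$ has dimension four.*

*Proof.* Let $P_i$ be the span of the $\ell_{K_i,p}$ over a neighbourhood of $p_i$. By Lemma A.3, we can choose the neighbourhoods so that $\dim(P_i+P_j)\le3$ for each pair.

Let $x\ne0$ be a common zero of the three independent functions $\ell_{K_i,p_i}$. Each $P_i$ also contains a function that is nonzero at $x$. Hence
$$\dim P_i\ge2,\qquad \dim(P_i+P_j)=3\ \ (i\ne j),\qquad \dim(P_1+P_2+P_3)\ge4.$$
If some $P_i$ had dimension three, it would contain the other two, contradicting the last inequality. So each $P_i$ is a plane, and each pairwise intersection has dimension one.

If $P_3\cap P_1$ and $P_3\cap P_2$ were different, they would span $P_3$. Then $P_3\subseteq P_1+P_2$, again a contradiction. By symmetry, all three intersections agree, and so the sum has dimension four. ∎

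### A.3 A Common Denominator

Let $\bar p_K=\sup_{t\in\mathcal C}V_K(\delta_t)$. Choosing $t$ with $\Pr_{\kappa\sim K}(\kappa>t)>0$ and applying Consistency shows that $\bar p_K>0$.

**Lemma A.5.** *Every $K$ belongs to a crossing triple $(K_i,p_i)$ with $p_i<\bar p_{K_i}$ for each $i$. There is a plane $P_K$ containing $\ell_{K,p}$ for all $p\in(0,\bar p_K)$. It has a basis $N_K,D$ with the following properties.*

1. *$N_K(\delta_0)=1$ and $N_K\ge0$. For $x\ne0$, we have $N_K(x)=0$ if and only if $V_K(x)=0$.*
2. *$D(\delta_\infty)=1$, and $D$ does not depend on $K$.*

*Proof.* Let $\kappa_1<\kappa_2$ and $0<p<V_K(\delta_{\kappa_2})$. We first show that $(K,p)$, $(\delta_{\kappa_2},q_2)$ and $(\delta_{\kappa_1},q_1)$ cross for suitable $q_1,q_2$, which can be as small as we like.

The measures $\delta_{\kappa_2}$ and $\delta_\infty$ lie on opposite sides of level $p$ under $K$, and both have $V_{\kappa_2}=0$. Adding a small multiple of $\delta_{\kappa_1}$ to either one keeps it on its side and makes $V_{\kappa_2}$ positive. For small $q_2$, the two old and two new measures realize all four sign patterns in the first two coordinates. All four have $V_{\kappa_1}=0$, by (T) and (B). Adding a small multiple of $\delta_0$ to each preserves its pattern and makes $V_{\kappa_1}$ positive. For small $q_1$ we obtain all eight patterns.

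Such $\kappa_1,\kappa_2$ exist for every $p\in(0,\bar p_K)$. By Lemma A.4, the functions $\ell_{K,p'}$ with $p'$ near $p$ lie in a plane. Any two of them span it. So the plane is locally constant in $p$, and hence constant on $(0,\bar p_K)$. Call it $P_K$.

Evaluation at $(\delta_0,\delta_\infty)$ is an isomorphism from $P_K$ to $\mathbb R^2$. Let $N_K$ be the element with values $(1,0)$. Then $\ell_{K,p}\to N_K$ as $p\downarrow0$. So $N_K(x)\ge0$ if $V_K(x)>0$, and $N_K(x)\le0$ if $V_K(x)=0$.

Suppose $V_K(x)>0$. Adding a multiple of $\delta_\infty$ does not change $N_K(x)$, so we may assume that $v=V_K(x)<\bar p_K$. The functions $N_K$ and $\ell_{K,v}$ span $P_K$, so they cannot both vanish at $x$. Hence $N_K(x)>0$. If instead $V_K(x)=0$, then $N_K(x)+\varepsilon=N_K(x+\varepsilon\delta_0)>0$ for every $\varepsilon>0$, and so $N_K(x)=0$. This proves property 1.

Our construction applies to $K=\delta_{\kappa_3}$ whenever $\kappa_1<\kappa_2<\kappa_3$. By Lemma A.4, $P_\kappa\cap P_{\kappa'}$ is one-dimensional for $\kappa\ne\kappa'$, and it is unchanged when either captime is replaced by a third. It is therefore the same for all pairs. Let $D$ span it. Lemma A.4, applied to the triple above, gives $D\in P_K$ for every $K$.

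If $D(\delta_\infty)=0$, then all the $N_\kappa$ would be proportional to $D$. This is impossible, since $N_\kappa(\delta_t)>0$ exactly when $t<\kappa$. So we may scale $D$ to have $D(\delta_\infty)=1$, and then $N_K,D$ is a basis. ∎

Put $\omega=D(\delta_0)$ and $d(p)=D(G_p)=1+(\omega-1)p$. On the interval $\{p\in[0,1]:d(p)>0\}$, the function $h(p)=p/d(p)$ is continuous and strictly increasing.

**Lemma A.6.** *If $p\in(0,1)$ and $d(p)>0$, then*
$$\ell_{K,p}=d(p)N_K-pD. \tag{1}$$
*If $D(x)>0$, then $d(V_K(x))>0$ and*
$$\frac{N_K(x)}{D(x)}=h(V_K(x)). \tag{2}$$
*Moreover, $D(\delta_t)>0$ for all $t>0$.*

*Proof.* The two sides of (1) agree at $\delta_0$ and $\delta_\infty$, so it is enough to show that $\ell_{K,p}\in P_K$. Take a crossing triple from Lemma A.5 with $K_1=K$, and a measure $y$ with levels $p_1,p_2,p_3$. Let $W$ be the four-dimensional sum of the planes $P_{K_i}$. Its elements that vanish at $y$ are exactly the combinations of the $\ell_{K_i,p_i}$.

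For $s\ge0$, put $y_s=y+s\delta_0$ and $p_i(s)=V_{K_i}(y_s)$. These levels increase continuously toward $1$. Call $s$ *good* if $\ell_{K_i,p}\in P_{K_i}$ for all $i$ and all $p\le p_i(s)$. Zero is good. If every $s$ is good, we are done. Otherwise, since planes are closed, there is a largest good $s$.

Suppose that $D(y_s)\ne0$ for this $s$. Then $D$ and the three functions $\ell_{K_i,p_i(s)}$ span $W$, so those three functions are independent. If a nontrivial combination of them were nonnegative, it would vanish at $y$, since it vanishes at $y+s\delta_0$. It would thus be a nonzero, nonnegative combination of the $\ell_{K_i,p_i}$, which is impossible. So the pairs $(K_i,p_i(s))$ cross. The planes that Lemma A.4 gives for them equal the $P_{K_i}$, because they share the functions at levels just below $p_i(s)$. Then slightly larger values of $s$ are good, a contradiction.

Therefore $D(y_s)=0$. Both $D$ and $\ell_{K,p_1(s)}$ lie in $P_K$ and vanish at $y_s$, so they are proportional. This gives $d(p_1(s))=0$. Every $p$ with $d(p)>0$ is then below $p_1(s)$, which proves (1).

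Now let $D(x)>0$ and $v=V_K(x)$. Suppose $d$ had a zero $p^\dagger\in(0,v]$. By (1), $d(p)N_K(x)>pD(x)$ for all $p\in(0,p^\dagger)$, and letting $p\uparrow p^\dagger$ gives a contradiction. So $d(v)>0$. For $0<v<1$, equation (2) follows from (1) at $p=v$. For $v=0$ it follows from Lemma A.5. For $v=1$, apply it to $x+\varepsilon\delta_\infty$ and let $\varepsilon\downarrow0$.

Finally, given $t>0$, choose a captime $\kappa\le t$. For small $p$ we have $-pD(\delta_t)=\ell_{\kappa,p}(\delta_t)<0$. ∎

### A.4 The Stakes

The second half of the next proof is a weighted-averaging argument of the kind used by Billot et al. (2005) and Hamze Bajgiran & Owhadi (2021).

**Lemma A.7.** *There is a function $w:\mathcal C\to(0,\infty)$ such that, for every finitely supported $K$,*
$$N_K=\frac{\sum_\kappa K(\kappa)\,w(\kappa)\,N_\kappa}{\sum_\kappa K(\kappa)\,w(\kappa)}. \tag{3}$$

*Proof.* In this proof we allow unnormalized captime measures, identified with their normalizations. We first show that if $N_K\ne N_L$, then $N_{K+L}$ lies in the open segment between them.

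Choose $x$ with $N_K(x)\ne N_L(x)$. The matrix of values of $N_K,N_L,D$ at $x,\delta_0,\delta_\infty$ is then nonsingular. Let $y=x+\delta_0+a\delta_\infty$, with $a>0$ so large that $D(y)>0$. Let $p,q,r\in(0,1)$ be the levels of $y$ under $K$, $L$ and $K+L$. By Lemma A.6, $d$ is positive at each of them.

A combination of $\ell_{K,p}$ and $\ell_{L,q}$ that is nonnegative on $\mathcal M$ vanishes at $y$, and hence at $x$, $\delta_0$ and $\delta_\infty$. By (1) and nonsingularity, its coefficients are zero. So $(K,p)$ and $(L,q)$ cross, and Lemma A.2 gives
$$d(r)N_{K+L}-rD=\alpha\big(d(p)N_K-pD\big)+\beta\big(d(q)N_L-qD\big),\qquad\alpha,\beta>0.$$
Evaluating at $\delta_\infty$ shows that the terms in $D$ cancel. So $N_{K+L}$ is a positive combination of $N_K$ and $N_L$. Evaluating at $\delta_0$ shows that the coefficients sum to one.

The functions $N_\kappa$ are linearly independent, because $N_\kappa(\delta_t)>0$ exactly when $t<\kappa$. By induction on the size of the support, $N_K=\sum_\kappa\pi_K(\kappa)N_\kappa$ for a unique distribution $\pi_K$ with the same support as $K$. Whenever $K$ and $L$ have different supports, $\pi_{K+L}$ lies strictly between $\pi_K$ and $\pi_L$.

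For distinct captimes $a,b$ and $\xi>0$, let $f_{ab}(\xi)$ be the ratio $\pi_K(a)/\pi_K(b)$ when $K=\xi\delta_a+\delta_b$. Adding mass at $a$ shows that $f_{ab}$ is strictly increasing. For any finitely supported $K$ charging both $a$ and $b$, splitting off the mass outside $\{a,b\}$ shows that
$$\pi_K(a)/\pi_K(b)=f_{ab}\big(K(a)/K(b)\big).$$
Measures on three points therefore give $f_{ab}(\xi)f_{bc}(\eta)=f_{ac}(\xi\eta)$.

Let $m_{ab}=f_{ab}/f_{ab}(1)$. Setting $\eta=1$ or $\xi=1$ gives $m_{ab}=m_{ac}=m_{bc}$. So all the $m_{ab}$ equal one function $m$. It is increasing and multiplicative, and hence $m(\xi)=\xi^\gamma$ for some $\gamma>0$. Fix a captime $a_0$, and put $w(a_0)=1$ and $w(a)=f_{aa_0}(1)$ for $a\ne a_0$. Then $f_{ab}(1)=w(a)/w(b)$, so $\pi_K(a)$ is proportional to $w(a)K(a)^\gamma$.

Finally, take $K=\delta_a+\delta_b$ and $L=\delta_a+\delta_c$. The vector $(2^\gamma w(a),w(b),w(c))$ must be a combination of $(w(a),w(b),0)$ and $(w(a),0,w(c))$. This forces $\gamma=1$. ∎

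### A.5 Proof of Theorem 3.3

For $t>0$, put $\rho(t)=D(\delta_t)>0$ and $u(t,\kappa)=w(\kappa)\,h(V_\kappa(\delta_t))$. Eagerness, Relevance and (T) give $u$ the stated shape. By (2), $\rho(t)u(t,\kappa)=w(\kappa)N_\kappa(\delta_t)$. For finitely supported $A\in\mathcal A_+$ and $K$, equations (2) and (3) show that the score (W) equals $h(V_K(A))\sum_\kappa K(\kappa)w(\kappa)$. It therefore ranks these algorithms correctly.

For the converse, note that along any segment in $\mathcal A$, the score (W) is a ratio of affine functions with positive denominator. It is thus continuous, and either constant or strictly monotone. This gives Axioms 2.1–2.3. The score is an average of the nonincreasing function $t\mapsto\mathbb E_{\kappa\sim K}[u(t,\kappa)]$ over the support of $A$, which gives Eagerness. Relevance and (T) follow from admissibility. The score under $\int K_s\,d\mu$ is the $\mu$-average of the scores under the $K_s$, which gives Consistency. Our measurability convention holds because $u$ and $\rho$ are Borel. ∎

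### A.6 Proof of Theorem 2.10

Suppose first that an admissible $u$ represents our preferences on $\mathcal A$. Theorem 3.3 with $\rho=1$ gives Axioms 2.1–2.5 and Consistency. Capping holds because $u(t,\kappa)=0$ for $t\ge\kappa$. Calibration holds with $r=u(t,\kappa)/u(0,\kappa)$.

Now assume Axioms 2.1–2.7. We prove (a) and the remaining direction of (b) together.

**Step 1: the denominator is constant.** A linear function $f$ that is nonnegative on the distributions supported on $[0,t]$, where $t\le\infty$, is bounded on them. Otherwise we could choose such distributions $A_n$ with $f(A_n)\ge4^n$, and then $f(\sum_{n\ge1}2^{-n}A_n)\ge2^m$ for every $m$.

In particular, each $N_K$ is bounded on $\mathcal A$. Fix $0<t<\kappa$ and a small $p<V_\kappa(\delta_t)$. By Eagerness, $\ell_{\kappa,p}$ is positive on the distributions supported on $[0,t]$, and so it is bounded on them. By (1), $|D|$ is bounded on them by some constant $c$.

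Since $D\in P_\varepsilon$ for every $\varepsilon\in\mathcal C$, the last part of Lemma A.1 gives $D(A)=D(\delta_\infty)=1$ whenever $A$ is supported on $[\varepsilon,\infty]$. Splitting a general $A\in\mathcal A_+$ at $\varepsilon\le t$ gives
$$|D(A)-1|\le(c+1)\,A\big((0,\varepsilon)\big).$$
Letting $\varepsilon\downarrow0$ shows that $D=1$ on $\mathcal A_+$.

If Calibration holds, then $r>0$, and (2) gives $h(r)=N_\kappa(\delta_t)=2h(r/2)$. Hence $d(r)=d(r/2)$. So $\omega=1$, and $D=1$ on all of $\mathcal A$.

From now on, let $(\mathcal D,T)$ be $(\mathcal A_+,(0,\infty])$ in case (a) and $(\mathcal A,[0,\infty])$ in case (b). By (2), $N_K=h\circ V_K$ on $\mathcal D$. For $t\in T$, define
$$u(t,\kappa)=w(\kappa)N_\kappa(\delta_t).$$
This is nonincreasing in $t$, positive for $t<\kappa$, and zero otherwise.

**Step 2: averaging over runtimes.** Fix $\kappa$, a distribution $A\in\mathcal D$ and $\varepsilon>0$. The function $n(t)=N_\kappa(\delta_t)$ is bounded and monotone on $T$. So we can partition $T$ into finitely many intervals, on each of which $n$ varies by at most $\varepsilon$. Choose a compact subinterval of each, so that the total $A$-mass left outside is at most $\varepsilon$.

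If $A'$ is $A$ conditioned on one of these subintervals $[t,t']$, then Eagerness gives $n(t')\le N_\kappa(A')\le n(t)$. By linearity,
$$\Big|N_\kappa(A)-\int n\,dA\Big|\le\varepsilon+\varepsilon\sup_{\mathcal A}N_\kappa.$$
Letting $\varepsilon\downarrow0$, we obtain
$$U(A,\kappa):=\mathbb E_{t\sim A}[u(t,\kappa)]=w(\kappa)N_\kappa(A).$$
By (3), the score $\mathbb E_{\kappa\sim K}[U(A,\kappa)]$ ranks $\mathcal D$ correctly under every finitely supported $K$.

**Step 3: measurability.** By our convention, $N_{(\delta_\kappa+\delta_{\kappa'})/2}(\delta_t)$ is Borel in $(t,\kappa,\kappa')$, since it is $h$ applied to a Borel level. Taking $\kappa'=\kappa$ shows that $N_\kappa(\delta_t)$ is Borel. Taking $\kappa'=t<\kappa$, the same quantity equals
$$\frac{w(\kappa)}{w(\kappa)+w(t)}\,N_\kappa(\delta_t),$$
where $N_\kappa(\delta_t)>0$. So $w$ is Borel on $(t,\bar\kappa)$ for every $t\in\mathcal C$. Hence $w$ and $u$ are Borel.

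**Step 4: boundedness.** Suppose that $U(A,\cdot)$ is unbounded for some $A\in\mathcal D$. Fix $t\in\mathcal C$ and replace $A$ by $\frac12A+\frac12\delta_{t/2}$, which keeps it unbounded. Put
$$B=\tfrac12\delta_t+\tfrac12\delta_\infty,\qquad A_r=rA+(1-r)\delta_\infty.$$
Then $0\le U(B,\cdot)\le U(A,\cdot)$. Choose distinct captimes $\kappa_n$ such that $U(A,\kappa_n)\ge2^n$ and $U(B,\kappa_n)/U(A,\kappa_n)$ converges to some $\theta\in[0,1]$. Let $K=\sum_{n\ge1}2^{-n}\delta_{\kappa_n}$. Let $K'$ be either $K$ or $\frac12K+\frac12\delta_\kappa$, for an arbitrary $\kappa$.

If $r\ne\theta$, the terms $2^{-n}\big(U(B,\kappa_n)-U(A_r,\kappa_n)\big)$ eventually have the sign of $\theta-r$ and are bounded away from zero. So $K'$ is a mixture of one finitely supported distribution and the sure captimes $\kappa_n$ with $n$ large, all of which strictly favour the same one of $B$ and $A_r$. By Consistency, $B\not\simeq_{K'}A_r$.

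Consistency also gives $A\succeq_{K'}B\succeq_{K'}\delta_\infty$. Continuity therefore forces $B\simeq_{K'}A_\theta$. This holds both for $K$ and for $\frac12K+\frac12\delta_\kappa$, so Consistency rules out a strict preference between $B$ and $A_\theta$ at $\kappa$. Thus $U(B,\kappa)=\theta\,U(A,\kappa)$ for every $\kappa$. Taking $\kappa=t$ gives $\theta=0$, while taking $\kappa>t$ gives $\theta>0$. This is a contradiction.

If $u$ itself were unbounded, we could choose points with $u(t_n,\kappa_n)\ge4^n$. Then $A=\sum_{n\ge1}2^{-n}\delta_{t_n}$ would have $U(A,\kappa_n)\ge2^n$, which we have just excluded. So $u$ is bounded. In case (a), we complete its definition by setting $u(0,\kappa)=\lim_{t\downarrow0}u(t,\kappa)$. In both cases $u$ is admissible.

**Step 5: averaging over captimes.** Let $K$ be arbitrary and let $A,B\in\mathcal D$. Put $f=U(A,\cdot)-U(B,\cdot)$, and let $I^+$ and $I^-$ be the $K$-integrals of its positive and negative parts. We must show that the sign of $I^+-I^-$ determines our preference.

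If $I^+=0$ or $I^-=0$, discard a $K$-null set and apply Consistency to the sure captimes. Otherwise, for captimes $a,b$ with $f(a)>0>f(b)$, define
$$\nu_{a,b}=\frac{|f(b)|}{I^-}\,\delta_a+\frac{f(a)}{I^+}\,\delta_b.$$
Direct integration gives
$$K=K|_{\{f=0\}}+\iint_{f(a)>0>f(b)}\nu_{a,b}\,dK(a)\,dK(b),$$
and
$$\int f\,d\nu_{a,b}=f(a)\,|f(b)|\Big(\frac1{I^-}-\frac1{I^+}\Big).$$
After normalizing the $\nu_{a,b}$, this writes $K$ as a mixture of two kinds of scenario. The first are sure captimes at which $A$ and $B$ tie. The second, which have positive total weight, are two-point distributions under which the mean of $f$ has the sign of $I^+-I^-$. Step 2 and Consistency now give the required preference. This proves (a) and (b).

**Step 6: uniqueness.** Any bounded Borel function of the form in (c) gives the same rankings as $u$. For the converse, we use the uniqueness theorem of von Neumann & Morgenstern (1947): if the expectations of two nonconstant functions order all finitely supported lotteries in the same way, then each is a positive affine transform of the other.

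At sure captimes, this gives $u'(t,\kappa)=c(\kappa)u(t,\kappa)+b(\kappa)$ for $t\in T$, with $c(\kappa)>0$. At $\frac12\delta_\kappa+\frac12\delta_{\kappa'}$ with $\kappa<\kappa'$, it gives a number $c$ such that
$$\big(c(\kappa)-c\big)u(t,\kappa)+\big(c(\kappa')-c\big)u(t,\kappa')$$
is constant in $t$. Taking $t=\infty$ shows that the constant is zero. Taking $t=\kappa$ then gives $c(\kappa')=c$, and taking $0<t<\kappa$ gives $c(\kappa)=c$. This proves (c).

**Step 7: Independence.** In case (b), write $w(\kappa)=u(0,\kappa)$. Then
$$p(t,\kappa)=\frac{u(t,\kappa)}{w(\kappa)},\qquad V_K(A)=\frac{\mathbb E_{t\sim A,\kappa\sim K}[u(t,\kappa)]}{\mathbb E_{\kappa\sim K}[w(\kappa)]}.$$
If $w$ is constant, (I) follows. Conversely, apply (I) to $A=\delta_\kappa$ and $K=\frac12\delta_\kappa+\frac12\delta_{\kappa'}$ with $\kappa<\kappa'$. It gives
$$\frac{u(\kappa,\kappa')}{w(\kappa)+w(\kappa')}=\frac{u(\kappa,\kappa')}{2w(\kappa')}.$$
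Since $u(\kappa,\kappa')>0$, we conclude that $w(\kappa)=w(\kappa')$. This proves (d). ∎
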